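\documentclass[final]{siamltex}
\usepackage{amsmath,amssymb,enumerate}
\newcommand{\M}{\mathcal{M}}
\newcommand{\Sw}{\mathcal{S}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\Z}{\mathcal{Z}}
\newcommand{\E}{\mathcal{E}}
\newcommand{\hyp}[1]{\textbf{\textit{#1}}}
\newcommand{\lin}{\lambda^{\rm in}}
\newcommand{\lout}{\lambda^{\rm out}}

\title{The Switching Structure of Time Optimal Trajectories of Impulsive Hybrid Systems on Strictly Convex Riemannian Manifolds}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
The Hybrid Minimum Principle is normally stated for a prescribed finite sequence of switchings. We determine when a bounded number of switchings suffices, and what happens otherwise, for the minimum time problem on two compact Riemannian manifolds whose strictly convex boundaries are joined by a diffeomorphic state jump. The answer is governed by an explicit scalar invariant $\chi$, formed from the boundary curvatures and two Poisson brackets. In every dimension, and with no genericity assumption, the number of switchings of optimal trajectories is uniformly bounded if and only if $\chi>1$ wherever $\chi$ is defined. If the data are real analytic, every optimal trajectory with end points off the switching manifold is a finite concatenation of geodesic arcs, sliding arcs and cascades, a cascade being one monotone infinite sequence of transversal switchings. Such a cascade is asymptotically geometric, with an explicit ratio, if $\chi<1$ at its limit. If $\chi<1$ somewhere, cascades and sliding occur for an open set of end points.
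\end{abstract}

\begin{keywords}
Hybrid Minimum Principle, Riemannian manifolds, number of switchings, Zeno phenomenon
\end{keywords}

\section{Introduction}
Necessary conditions for hybrid optimal control in Euclidean spaces are given in \cite{Sus,GP,SC}. Taringoo and Caines \cite{TC1} derived the Hybrid Minimum Principle (HMP) for impulsive systems on Riemannian manifolds, and in \cite{TC2} they extended it to time varying data and to multiple switchings. In these results the optimal trajectory has a finite sequence of switchings, which in \cite{TC1,TC2} are transversal and given in advance. One can solve a problem by this route only if some finite sequence is optimal.

Barles, Briani and Tr\'elat \cite{BBT} also assume finiteness. They remark that they know no condition which makes the set of switchings of an optimal hybrid trajectory locally finite, or even countable. Existence of optimal trajectories on stratified domains is proved in \cite{BH}. Zeno extremals are shown to be exceptional in \cite{COG}, yet they can be optimal for a dissipative bouncing ball \cite{CO}, and their regularization is studied in \cite{CGPT}. Refraction of minimizing geodesics at a discontinuity of the metric is treated in \cite{GG,MP}. Outside hybrid control, the closest results concern the stability of Fuller's phenomenon \cite{Ku,ZB}, the switching sets of generic control affine systems \cite{BS}, and the finiteness of the number of contact arcs with an analytic obstacle \cite{AB}.

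We treat the minimum time problem for two Riemannian modes with strictly convex boundaries. Strict convexity forces each geodesic arc to meet the switching manifold transversally, so this is the setting most favourable to the hypotheses of \cite{TC1,TC2}. After the definitions of Section \ref{s:sys}, the paper consists of the following results.
\begin{enumerate}
\item Switchings can accumulate only where the adjoint lies in an explicit set $\Z=\{\chi\le1\}$ (Theorem \ref{t:hmp}).
\item The number of switchings is uniformly bounded if and only if $\Z$ is empty (Theorem \ref{t:iff}).
\item For analytic systems, and for smooth systems satisfying a finite order condition, an optimal trajectory with end points off the switching manifold consists of finitely many geodesic arcs, cascades and sliding arcs (Theorem \ref{t:str}).
\item If $\chi<1$ somewhere, all three kinds of piece occur for an open set of end points (Theorem \ref{t:real}).
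\end{enumerate}
Items 2 and 3 are the main results. Nonconvex boundaries, drift terms and time varying data are not covered, and we do not determine the rate of a cascade at a point where $\chi=1$.

Several known ideas enter the proofs: the approximation of a glancing billiard map by a Hamiltonian flow \cite{MM}, the index of the second variation with respect to switching times \cite{AG}, Weierstrass fields of extremals, and the energy method for free boundaries \cite{ADS}.

\section{Impulsive Hybrid Systems with Strictly Convex Switching Manifolds}
\label{s:sys}
The following hypothesis is in force throughout.\\

\noindent\hyp{A1}: $(\M_0,g_0)$ and $(\M_1,g_1)$ are smooth compact connected Riemannian manifolds of dimension $n\ge2$. Their boundaries are nonempty and have positive definite second fundamental forms $\mathrm{II}_0,\mathrm{II}_1$. The jump $\zeta:\partial\M_0\to\partial\M_1$ is a smooth diffeomorphism.\\

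In mode $q\in\{0,1\}$ the state moves in $\M_q$, and the control is its velocity, subject to $|\dot x|_q\le1$. At the boundary the mode changes and the state jumps by $\zeta$ or $\zeta^{-1}$. The cost is the elapsed time. We identify the two boundaries by $\zeta$, and obtain a switching manifold $\Sw$ in $\M=\M_0\cup_\zeta\M_1$ which carries two Riemannian metrics. Let $d_q$ be the distance of $\M_q$.

An \emph{arc} of mode $q$ is a nonconstant unit speed minimizing geodesic of $\M_q$. By strict convexity, any two distinct points of $\M_q$ are joined by an arc, and an arc meets $\Sw$ at most at its ends, where it is transversal. Its \emph{covector} at such an end is $g_q(\dot x,\cdot)|_{T\Sw}\in T^*\Sw$. A \emph{chord} is an arc with both ends on $\Sw$. A \emph{chain} is a finite concatenation of arcs whose junctions lie on $\Sw$.

Let $J_L(x,x')$ be the least length of a chain from $x$ to $x'$ with at most $L+1$ arcs. A chain is \emph{minimal} if no chain with the same ends and at most as many arcs is shorter. Subchains of a minimal chain are minimal. Its modes alternate, because two consecutive arcs of one mode can be strictly shortened. By the first variation formula the two covectors at each junction agree. With the negative of the momentum as adjoint, this is the jump condition $p(t^-)=T^*\zeta\,p(t)+\mu\,dN$ of \cite{TC1,TC2}.

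The value function $d=\inf_LJ_L$ is a length metric on the compact space $\M$. An \emph{optimal trajectory} is a curve $\gamma:[0,T]\to\M$, $T>0$, with $d(\gamma(t),\gamma(t'))=|t-t'|$. Such curves join any two distinct points, and they include all uniform limits of minimizing sequences of chains. We put
\[
\T=\{t:\gamma(t)\in\Sw\},\qquad \T'=\{\text{accumulation points of }\T\}.
\]
On the closure of each component of $[0,T]\setminus\T$, the curve $\gamma$ is an arc. A priori nothing is known about $\T$ except that it is closed.

\section{The Hybrid Minimum Principle and the Zeno Set}
For $\lambda=(x,p)\in T^*\Sw$, let $h_q(\lambda)=\frac12|p|_q^2$ be the Hamiltonian of $g_q|_\Sw$, and let $H_q=\partial_ph_q\cdot\partial_x-\partial_xh_q\cdot\partial_p$ be its Hamiltonian vector field. Write $\pi(\lambda)=x$ and define
\begin{gather*}
v_q=\partial_ph_q\in T_x\Sw,\qquad k_q=\mathrm{II}_q(v_q,v_q),\qquad e_q=\tfrac12-h_q,\\
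c=H_0e_1=-H_1e_0,\qquad B_0=H_0c=H_0^2e_1,\qquad B_1=-H_1c=H_1^2e_0 .
\end{gather*}
On the set
\[
\Sigma=\{e_0=e_1=c=0,\ B_0>0,\ B_1>0\}\subset T^*\Sw
\]
we put
\begin{equation}\label{chi}
Y=\frac{B_1H_0+B_0H_1}{B_0+B_1},\qquad
\chi_0=\frac{k_0^2B_1}{B_0^2},\qquad \chi_1=\frac{k_1^2B_0}{B_1^2},\qquad \chi=\chi_0+\chi_1 .
\end{equation}
The \emph{Zeno set} is $\Z=\{\lambda\in\Sigma:\chi(\lambda)\le1\}$. A point of $\Sigma$ is \emph{regular} if $v_0\ne v_1$. The two vectors are then linearly independent, since $\langle p,v_q\rangle=1$.

The field $Y$ is the usual singular field of the problem in which the two modes are mixed inside $\Sw$. Replacing the mixture by chords of length about $\tau$ has two effects of order $\tau^3$ per chord. Time is lost by leaving the singular curve, and time is gained because a chord is shorter than the boundary arc that it spans. The invariant $\chi$ is the ratio of the gain to the loss.

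\begin{lemma}\label{l:sigma}
$\Sigma$ is empty or a submanifold of codimension $3$, and $Y$ spans the kernel of the symplectic form restricted to $\Sigma$. Regular points are dense in $\Sigma$. If $\zeta$ is conformal, then $\Sigma$ is empty.
\end{lemma}

\begin{proof}
On $\Sigma$ we have $H_0c>0>H_1c$ and $\langle p,\pi_*H_q\rangle=1$. Hence $H_0,H_1$ are independent, and so are $de_0,de_1$. These two forms annihilate $H_0$ and $dc$ does not, so $(e_0,e_1,c)$ is a submersion along $\Sigma$. The symplectic orthogonal of $T\Sigma$ is spanned by the Hamiltonian fields of $h_0,h_1,c$. Their only combinations which annihilate $e_0,e_1,c$ are the multiples of $Y$.

Suppose that $e_0=e_1=c=0$ and $v_0=v_1=v$ at $\lambda$. Use normal coordinates of $g_0|_\Sw$ at $\pi\lambda$, and put $f=h_0-h_1$. At $\lambda$ we have $f_p=0$ and $f_x\cdot v=c=0$. From $c=H_0f$ we get $c_p=f_x+f_{px}v$, and therefore
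\begin{equation}\label{fold}
B_0+B_1=(H_0-H_1)c=-|f_x|^2-f_x\cdot f_{px}v .
\end{equation}
If $\zeta$ is conformal, every point with $e_0=e_1=0$ has $v_0=v_1$, and $f_{px}v$ is a multiple of $v$. Then $B_0+B_1\le0$, so $\Sigma$ is empty. In general, if $\lambda\in\Sigma$, then $Y=v\cdot\partial_x+\theta f_x\cdot\partial_p$ at $\lambda$, with $0<\theta<1$. Since $f_{pp}\le I$, (\ref{fold}) gives $f_x\cdot Y(f_p)\le-(B_0+B_1)<0$. So $f_p=v_0-v_1$ is nonzero at all nearby points of the integral curve of $Y$ through $\lambda$.
\end{proof}

\begin{theorem}\label{t:hmp}
Consider a system satisfying \hyp{A1} and an optimal trajectory $\gamma$. There is a map $\lambda:\T\to T^*\Sw$ with $\pi\lambda=\gamma$, Lipschitz with a constant depending only on the system, such that:
\begin{enumerate}[(a)]
\item If $t\in\T$ is an end of an arc of $\gamma$, then $\lambda(t)$ is the covector of that arc. If moreover $0<t<T$, then $t$ separates two arcs of different modes.
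\item $\lambda(t)\in\Z$ for every $t\in\T'$.
\item $\dot\lambda(t)=Y(\lambda(t))$ for almost every $t\in\T$.
\item $\lambda(t)$ is regular for every $t\in\T'\cap(0,T)$.
\end{enumerate}
\end{theorem}

\begin{proof}
See Appendix \ref{a:hmp}.
\end{proof}

\section{Systems with a Bounded Number of Switchings}
The next theorem identifies the systems whose optimal trajectories are all covered by the HMP for finitely many switching sequences.

\begin{theorem}\label{t:iff}
For a system satisfying \hyp{A1} the following are equivalent.
\begin{enumerate}[(i)]
\item There is $L$ such that every optimal trajectory meets $\Sw$ at most $L$ times.
\item There is $L$ such that $J_L=d$ on $\M\times\M$.
\item $\Z$ is empty, that is, $k_0^2B_1^3+k_1^2B_0^3>B_0^2B_1^2$ at every point of $\Sigma$.
\end{enumerate}
\end{theorem}

\begin{proof}
See Appendix \ref{a:iff}.
\end{proof}

By Lemma \ref{l:sigma} these conditions hold whenever $\zeta$ is conformal. In particular they always hold when $n=2$.

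\section{The Structure of Optimal Trajectories}
A \emph{sliding arc} is the projection of an integral curve of $Y$ contained in $\Z$. A \emph{cascade} is an infinite sequence of consecutive chords of alternating modes and finite total length, together with its limit point, traversed in either direction. Its chords are numbered towards the limit point.\\

\noindent\hyp{A2}: If $\lambda\in\Sigma$ and $\chi(\lambda)=1$, then $s\mapsto\chi(\exp(sY)\lambda)-1$ either vanishes identically near $0$ or has a zero of finite order at $0$.\\

This hypothesis holds whenever $\M_q$, $g_q$ and $\zeta$ are real analytic.

\begin{theorem}\label{t:str}
Consider a system satisfying \hyp{A1} and an optimal trajectory $\gamma$ whose end points are not on $\Sw$.
\begin{enumerate}[(a)]
\item Suppose that \hyp{A2} holds, or that $\chi(\lambda(t))\neq1$ for all $t\in\T'$. Then $\T'$ is a finite union of points and closed intervals, and $\gamma$ is a finite concatenation of arcs, cascades and sliding arcs. Each maximal sliding arc is entered and left through a cascade.
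\item Let $\tau_i$ be the chord lengths of a cascade of $\gamma$ with limit time $t_*$, and suppose that $\chi(\lambda(t_*))<1$. Then $\tau_{i+2}/\tau_i\to\rho_0\rho_1$, where $(\rho_0,\rho_1)$ is the unique solution in $(0,1)^2$ of
\begin{equation}\label{ratio}
\chi_0(1+\rho_0)^2+\chi_1(1+\rho_1^{-1})^2=4=\chi_1(1+\rho_1)^2+\chi_0(1+\rho_0^{-1})^2 ,
\end{equation}
and $\chi_0,\chi_1$ are evaluated at $\lambda(t_*)$.
\end{enumerate}
\end{theorem}

\begin{proof}
See Appendix \ref{a:str}.
\end{proof}

\section{Occurrence of Cascades and Sliding Arcs}
If $\chi<1$ somewhere, then $\chi<1$ at a regular point, by Lemma \ref{l:sigma}. Every such point gives rise to trajectories containing all three kinds of piece.

\begin{theorem}\label{t:real}
Consider a system satisfying \hyp{A1} and a regular point $\lambda_*\in\Sigma$ with $\chi(\lambda_*)<1$. Put $\Gamma(t)=\pi\exp(tY)\lambda_*$. For every sufficiently small $T_0>0$, the pair $(\Gamma(0),\Gamma(T_0))$ has a neighbourhood $O\subset\M\times\M$ with the following property. If $(x,x')\in O$ and $x,x'\notin\Sw$, every optimal trajectory from $x$ to $x'$ consists of an arc, a cascade, a sliding arc of positive length, a cascade and an arc, in this order. In particular $J_L(x,x')>d(x,x')$ for all $L$.
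\end{theorem}

\begin{proof}
See Appendix \ref{a:real}.
\end{proof}

Since $(e_0,e_1,c)$ is a submersion along $\Sigma$, the existence of such a point persists under $C^2$ small changes of the metrics and $C^3$ small changes of $\zeta$.

\emph{Example.} Let $\M_0,\M_1$ be Euclidean unit balls in $\mathbb R^3$, and let $\zeta$ rotate the circle at height $z$ through an angle $F(z)$. In latitude $\vartheta$ and longitude $\phi$, with $\omega=\frac{d}{d\vartheta}F(\sin\vartheta)$,
\[
2h_0=p_\vartheta^2+p_\phi^2\sec^2\vartheta,\qquad 2h_1=(p_\vartheta-\omega p_\phi)^2+p_\phi^2\sec^2\vartheta .
\]
Thus $h_0=h_1$ exactly when $\omega p_\phi=0$ or $p_\vartheta=\omega p_\phi/2$. Put $m=\omega^2/4+\sec^2\vartheta$, and consider a unit covector with $p_\vartheta=\omega p_\phi/2\ne0$. Along its $H_0$ orbit $p_\phi$ is constant and
\[
e_1=\frac{\omega p_\phi}{p_\vartheta+\omega p_\phi/2}\,\big(1-p_\phi^2m(\vartheta)\big).
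\]
So $c=0$ exactly when $m'=0$, and then $B_0=-p_\phi^2p_\vartheta^2m''$. The same computation gives $B_1=B_0$. Since $k_0=k_1=1$, we have $\chi=2/B_0$ when $B_0>0$. These points are regular, because $v_0$ and $v_1$ have opposite $\vartheta$ components.

For $F(z)=az$ with $a\neq0$, the covectors with $p_\phi=0$ have $B_0=0$, and $m$ can have a local maximum only at the equator. There $B_0=2a^2(a^2-4)/(a^2+4)^2<2$. So every linear twist has a bounded number of switchings. For $F(z)=2z-bz^3$ with $b>0$, the equator gives $\chi=4/(3b)$, so there is no bound when $b\ge4/3$. For $b=4$, (\ref{ratio}) gives $\rho_0=\rho_1=2-\sqrt3$.

\appendix
\section{Proof of Theorem \ref{t:hmp}}
\label{a:hmp}
We embed $T^*\Sw$ in a Euclidean space and write $K$ for positive constants which may change from line to line. An integer subscript on $H,e,B,k,\chi$, and on the quantities $\kappa,A,w$ introduced below, is read modulo $2$. Put
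\[
\kappa_q=k_q^2/8,\qquad A_q=-H_qe_{1-q}=(-1)^{q+1}c,\qquad r=|c|+|e_0|^{1/2}+|e_1|^{1/2}.
\]

\begin{lemma}\label{l:chord}
The short chords of mode $q$ are smoothly parametrized by their length $\tau$ and by the radial projection $\hat\lambda\in\{e_q=0\}$ of their initial covector. Their initial and final covectors satisfy
\begin{equation}\label{chord}
e_q(\lin)=\kappa_q(\hat\lambda)\tau^2+O(\tau^3),\qquad \lout=\exp(\tau H_q)\lin+O(\tau^3),
\end{equation}
where each remainder is $\tau^3$ times a function of $(\hat\lambda,\tau)$ which is smooth up to $\tau=0$. A chord is short if and only if $e_q(\lin)$ is small.
\end{lemma}

\begin{proof}
Extend $g_q$ across the boundary, and let $z$ be the signed distance from it. In Fermi coordinates the geodesic Hamiltonian is $\frac12p_z^2+h(x,z,p)$, with $h(x,0,p)=h_q(x,p)$. Start from $z=0$ with normal momentum $p_z$ and tangential covector $(1-p_z^2)^{1/2}\hat\lambda$. Then $z(t)/t$ is smooth and equals $p_z-k_qt/2+O(t^2+|p_z|t)$. The implicit function theorem solves $z(\tau)/\tau=0$ by $p_z=k_q\tau/2+O(\tau^2)$, and $e_q(\lin)=p_z^2/2$. Along the chord $z=O(\tau^2)$, so the equations for $(x,p)$ differ from those of $H_q$ by $O(\tau^2)$.
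\end{proof}

With $A_q$ and $B_q$ evaluated at $\lin$, it follows that
\begin{equation}\label{step}
\begin{aligned}
A_{1-q}(\lout)&=-A_q+B_q\tau+O(\tau^2),\\
e_{1-q}(\lout)&=e_{1-q}(\lin)-A_q\tau+\tfrac12B_q\tau^2+O(\tau^3).
\end{aligned}
\end{equation}
In particular $r(\lin)$ and $r(\lout)$ are comparable, and both are at least $\tau/K$.

\begin{lemma}\label{l:blow}
Consider a sequence of minimal chains of chords. The chords of each chain are indexed by $i$, in a range which exhausts $\mathbb Z$ along the sequence. Chord $i$ has mode $i$ modulo $2$, length $\tau_i$ and initial covector $\lambda_i=(x_i,p_i)$. Put $a_i=A_i(\lambda_i)$ and $r_0=r(\lambda_0)$. Suppose that $\tau_i\to0$ for each $i$, and that $\lambda_0\to\lambda_*$.

Then $\lambda_*\in\Z$. Along a subsequence, $(a_i,\tau_i)/r_0$ converges for each $i$, and the limit solves
\begin{equation}\label{model}
a_i+a_{i+1}=B_i\tau_i,\qquad 2\kappa_{i+1}(\tau_{i+1}^2-\tau_{i-1}^2)=\tau_i(a_{i+1}-a_i),\qquad\tau_i\ge0,
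\end{equation}
with coefficients evaluated at $\lambda_*$. This solution has $a_i>0$ for all large $i$.
\end{lemma}

\begin{proof}
\emph{Step 1: the limit.} By (\ref{chord}), $e_0=e_1=0$ at $\lambda_*$, and $r(\lambda_i)$ is comparable to $|a_i|+\tau_{i-1}+\tau_i$. Also $K^{-|i|}\le r(\lambda_i)/r_0\le K^{|i|}$. So the limit exists along a subsequence, and it satisfies $|a_i|+\tau_{i-1}+\tau_i>0$ for each $i$. Equations (\ref{model}) follow from (\ref{chord}) and (\ref{step}). We do not yet know that $r_0\to0$.

\emph{Step 2: the second variation.} For finitely supported sequences $\eta$ define, with the limiting values of $a_i$ and $\tau_i$,
\[
Q(\eta)=\sum_i\Big(B_{i+1}\tau_i\eta_i^2-2a_i\eta_{i-1}\eta_i-2\kappa_i\tau_i(\eta_{i+1}-\eta_{i-1})^2\Big).
\]
We show that the negative index of $Q$ is at most $n-1$. In this step $a_i,\tau_i$ denote the unscaled quantities. To simplify the notation let $\eta$ be bounded and supported in $\{1,\dots,N\}$; any other fixed range is treated in the same way. Put $\alpha_i=\eta_{i+1}-\eta_{i-1}$.

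We define vectors $V_i^\pm\in T_{\lambda_i}T^*\Sw$, linear in $\eta$, starting from $V_0^-=0$. Given $V_i^-$, vary chord $i$ so that the variation of $\hat\lambda$ is the radial projection of $V_i^-$ and the variation of $\tau$ is $\alpha_i$. Let $V_i^+$ and $V_{i+1}^-$ be the resulting variations of its initial and final covectors. All these vectors are bounded, and
\[
V_i^+-V_i^-=\nu_i\,p\cdot\partial_p,\qquad V_{i+1}^-=V_i^++\alpha_iH_i+O(\tau_i)
\]
for some numbers $\nu_i$. Put $\xi_i=\pi_*V_i^\pm$ and $\beta_i=dA_i(V_i^+)$. Then $\xi_0=0$ and
\[
\langle p_i,\xi_i\rangle=\textstyle\sum_{j<i}\alpha_j+o(1)=\eta_i+\eta_{i-1}+o(1).
\]
By (\ref{chord}), both $de_i(V_i^+)$ and $de_i(V_{i+1}^-)$ equal $2\kappa_i\tau_i\alpha_i+o(r_0)$. Moreover $de_q(p\cdot\partial_p)=-1+o(r_0)$. Differentiating the second line of (\ref{step}) therefore gives
\[
\nu_i+\nu_{i+1}=a_{i+1}\alpha_i-\tau_i\beta_i-2\kappa_{i+1}(\tau_{i+1}\alpha_{i+1}-\tau_{i-1}\alpha_{i-1})+o(r_0).
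\]
As $\nu_0=O(r_0)$, every $\nu_i$ is $O(r_0)$. The first line of (\ref{step}) then gives $\beta_i+\beta_{i+1}=B_i\alpha_i+O(r_0)+o(1)$, with $\beta_0=O(r_0)$. Since $\tau_i\to0$ and $\tau_i=O(r_0)$,
\[
\tau_i\beta_i=\tau_i(B_{i+1}\eta_i-B_i\eta_{i-1})+o(r_0).
\]
Using $B_i\tau_i=a_i+a_{i+1}+o(r_0)$ we obtain
\[
a_{i+1}\alpha_i-\tau_i\beta_i=a_{i+1}\eta_{i+1}+a_i\eta_{i-1}-B_{i+1}\tau_i\eta_i+o(r_0).
\]

With $x_0$ and $x_{N+2}$ fixed, the length of the chain is a smooth function of $x_1,\dots,x_{N+1}$ which is at a minimum. Its differential in $x_i$ is the final covector of chord $i-1$ minus the initial covector of chord $i$. So if $\xi_{N+2}=0$, its Hessian in the direction $(\xi_i)$ is
\[
-\sum_{i=1}^{N+1}\nu_i\langle p_i,\xi_i\rangle=-\sum_{i=1}^N\eta_i(\nu_i+\nu_{i+1})+o(r_0)=r_0Q(\eta)+o(r_0),
\]
and this is nonnegative. The condition $\xi_{N+2}=0$ consists of $n-1$ linear equations. If $Q$ were negative definite on an $n$ dimensional space, then for each chain that space would contain a unit vector satisfying these equations, which gives a contradiction.

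\emph{Step 3: consequences of finite index.} Now $a_i,\tau_i$ denote the limits. Sequences with well separated supports are $Q$-orthogonal. Hence $Q\ge0$ on sequences supported sufficiently far to the right. Testing with a sequence supported at one point gives
\begin{equation}\label{diag}
B_{i+1}\tau_i\ge2\kappa_{i+1}(\tau_{i-1}+\tau_{i+1})\qquad\text{for large }i .
\end{equation}
If $\tau_i=0$ for all large $i$, then far to the right $Q=-2\sum a_i\eta_{i-1}\eta_i$ with $a_i\ne0$, and this form is indefinite. So $\tau_j>0$ for some large $j$. This forces $r_0\to0$, hence $c(\lambda_*)=0$. Applying (\ref{diag}) at $j+1$ and $j+2$ gives $B_0,B_1>0$. Thus $\lambda_*\in\Sigma$.

Substitute $\beta_i=B_{i+1}\eta_i-B_i\eta_{i-1}$. The first equation of (\ref{model}) gives
\[
B_0B_1Q(\eta)=P(\beta):=\sum_ia_i\beta_i^2-\tfrac14\sum_i\chi_i(a_i+a_{i+1})(\beta_i+\beta_{i+1})^2 .
\]
Every finitely supported $\beta$ with sum zero arises in this way. So $P$ has finite index on all finitely supported sequences, and $P\ge0$ far to the right. For large $i$ we have $a_i+a_{i+1}=B_i\tau_i>0$ by (\ref{diag}), and testing $P$ at one point gives $a_i>0$. Finally take $\beta_i=a_i^{-1/2}$ on $2N+1$ consecutive large indices and $\beta_i=0$ elsewhere. Since $(a+a')(a^{-1/2}+a'^{-1/2})^2\ge8$ for $a,a'>0$,
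\[
0\le P(\beta)\le2N+1-2N\chi .
\]
Letting $N\to\infty$ gives $\chi\le1$.
\end{proof}

We now prove the theorem, assuming as we may that $\T$ is nonempty.

\emph{Construction of $\lambda$.} Choose finite sets $F_1\subset F_2\subset\dots\subset\T$ containing $\min\T$ and $\max\T$. Their union is to be dense in $\T$ and to contain every $t\in\T$ which is an end of an arc of $\gamma$. Fix $j$ and $L$, and put $z_0=\gamma(0)$, $z_T=\gamma(T)$. Choose $z_t\in\Sw$, for $t\in F_j\cap(0,T)$, to minimize
\[
\sum C_{t,t'}(z_t,z_{t'})+\sum|z_t-\gamma(t)|^2 ,
\]
where the first sum runs over consecutive elements $t<t'$ of $F_j\cup\{0,T\}$. If $\gamma|_{[t,t']}$ is an arc of mode $q$ with midpoint $o$, we take $C_{t,t'}(z,z')=d_q(z,o)+d_q(o,z')$. Otherwise we take $C_{t,t'}=J_L$.

The first sum is at least $T$, and the minimum tends to $T$ as $L\to\infty$. Hence $z_t\to\gamma(t)$ and $C_{t,t'}\to t'-t$. Realize each term by two arcs or by a minimal chain. In the first case the arcs converge to the two halves of the arc of $\gamma$, since these halves are the unique arcs between their ends. By the first variation formula, the incoming and outgoing covectors at $z_t$ differ by $O(|z_t-\gamma(t)|)$. Along a subsequence they have a common limit $\lambda^j(t)$. At $t=0$ or $T$ we use the one covector that is present.

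Every chord satisfies $\lout-\lin=\tau H_q(\lin)+O(\tau^2)$, by Lemma \ref{l:chord} for short chords and by compactness for long ones. Summing, we see that $\lambda=\lambda^j$ is $K$-Lipschitz on $F_j$ and that, for $t<t'$,
\begin{equation}\label{incl}
\operatorname{dist}\big(\lambda(t')-\lambda(t),\ (t'-t)\operatorname{conv}\{H_0(\lambda(t)),H_1(\lambda(t))\}\big)\le K(t'-t)^2 .
\end{equation}
A diagonal limit in $j$, extended by continuity, defines $\lambda$ on $\T$. It satisfies (\ref{incl}) and the first assertion of (a).

\emph{Proof of (b).} Suppose that $t\in\T'$ and $\lambda(t)\notin\Z$. By Lemma \ref{l:blow} there are $N$, $\epsilon>0$ and a closed neighbourhood $U$ of $\lambda(t)$ such that no minimal chain has $N$ consecutive chords of length at most $\epsilon$ with covectors in $U$. Take $t_0<\dots<t_N$ in $\bigcup F_j$ very close to $t$, and then fix a large $j$. For large $L$ in the subsequence, the chains constructed between $z_{t_0}$ and $z_{t_N}$ have length less than $\epsilon$ and covectors in $U$. Each of them therefore has fewer than $N$ chords. As $L\to\infty$ we obtain a finite chain through $\gamma(t_0),\dots,\gamma(t_N)$ of length $t_N-t_0$. It is minimal, it has at least $N$ chords, and its covectors lie in $U$. This is a contradiction.

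\emph{Proof of (a) and (c).} At an end $t$ of an arc of mode $q$ we have $e_q(\lambda(t))>0$. So $t$ is isolated in $\T$, by (b). If $0<t<T$, the two adjacent arcs form a minimal chain, and their modes differ. At almost every $t\in\T$ the derivative $\dot\lambda$ exists, and it lies in $\operatorname{conv}\{H_0,H_1\}$ by (\ref{incl}). Since $c\circ\lambda=0$ on $\T'$, we also have $dc(\dot\lambda)=0$ almost everywhere on $\T$. Hence $\dot\lambda=Y$.

\emph{Proof of (d).} Suppose that $t_0\in\T'\cap(0,T)$ and $v_0=v_1=v$ at $\lambda(t_0)$. Use the coordinates and notation of the proof of Lemma \ref{l:sigma}. Then $f_x\cdot v=0$, and $f_x\neq0$ by (\ref{fold}). By (a) there are arbitrarily small $\sigma>0$ with $t_0+\sigma\in\T$.

Replace each chord of $\gamma|_{[t_0,t_0+\sigma]}$ by a coordinate segment. This gives a curve in $\Sw$ with velocity $v+O(\sigma)$ and position $(t-t_0)v+O(\sigma^2)$. The function $(x,\xi)\mapsto|\xi|_0-|\xi|_1$ vanishes at $(0,v)$. So do its $\xi$-derivative and its $x$-derivative in the direction $v$. The two norms thus agree up to $O(\sigma^2)$ at these positions and velocities, and the curve has length at most $\sigma+K\sigma^3$ in \emph{each} metric. Translate it by $\epsilon f_x$ and measure it with $g_0$; then translate it by $-\epsilon f_x$ and measure it with $g_1$. As $\partial_x|v|_q=-\partial_xh_q$, the two lengths add up to at most
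\[
2\sigma-\sigma\epsilon|f_x|^2+K(\sigma^3+\sigma^2\epsilon+\epsilon^2).
\]
Extend the constant field $f_x$ from a neighbourhood of $\gamma(t_0)$ in $\Sw$ to a field on $\M$. We take it smooth on each $\M_q$, tangent to $\Sw$, and zero near $\gamma(0)$ and $\gamma(T)$. The images of a chain under its flows for times $\pm\epsilon$ have total length at most $2+K\epsilon^2$ times that of the chain. Apply this to almost minimizing chains from $\gamma(0)$ to $\gamma(t_0)$ and from $\gamma(t_0+\sigma)$ to $\gamma(T)$, and insert the two translated curves. We get
\[
2T\le2T-\sigma\epsilon|f_x|^2+K(\sigma^3+\sigma^2\epsilon+\epsilon^2).
\]
This is false for $\epsilon=\sigma^{3/2}$ and small $\sigma$. \endproof

\section{Proof of Theorem \ref{t:iff}}
\label{a:iff}
We first construct a family of calibrating functions near a regular point $\lambda_*\in\Sigma$. It will also be used in the later appendices. Constants may now depend on $\lambda_*$.

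Since $v_0,v_1$ are independent and $c(\lambda_*)=0$, there is a symmetric matrix taking $v_q$ to $-\partial_xh_q$ for $q=0,1$. Its graph is a Lagrangian plane $\Pi$ which contains $H_0,H_1$ and is transversal to the fibre. The space $\Pi\cap T\Sigma=\Pi\cap\ker dc$ has dimension $n-2$ and contains $Y$.

By Lemma \ref{l:sigma}, a hypersurface of $\Sigma$ transversal to $Y$ is symplectic. Darboux's theorem therefore gives coordinates $(s,b,y)\in\mathbb R\times\mathbb R^{n-3}\times\mathbb R^{n-3}$ on $\Sigma$, centred at $\lambda_*$, in which $Y=\partial_s$, the leaves $N_b=\{b=\text{const}\}$ are isotropic, and $T_{\lambda_*}N_0=\Pi\cap T\Sigma$. The flow of $H_0$ sweeps out from $N_b$ a Lagrangian manifold, whose tangent space at $\lambda_*$ is $\Pi$ when $b=0$. For small $b$ it is thus the graph of $d\psi_b$ over a fixed neighbourhood of $\pi\lambda_*$, with $\psi_b$ smooth in $b$.

Fix a small $b$; all estimates below are uniform in $b$. Put $u=c\circ d\psi_b$. To the point $x=\pi\exp(tH_0)(s',b,y)$ assign the coordinates $(s,u,y)$, where $s=s'+t$ and $u=u(x)$. Functions on $\Sigma$ are evaluated at $x$ by taking their values at $(s,b,y)$. Define
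\[
w_q=\frac{k_q^2}{2\chi B_q^2},\qquad\varphi=\psi_b-\frac{w_0}{3B_0}u^3,\qquad W_q=e_q\circ d\varphi,
\]
and let $X_q$ be the gradient of $\varphi$ for $g_q|_\Sw$. On $\{u=0\}$ we have $X_q=\pi_*H_q$, and hence
\begin{equation}\label{X}
X_0=\partial_s+B_0\partial_u,\qquad X_1=\partial_s-B_1\partial_u\qquad\text{on }\{u=0\}.
\end{equation}
By construction $e_0\circ d\psi_b=0$ and $e_1\circ d\psi_b=u^2/(2B_0)+O(u^3)$. Since $w_0B_1+w_1B_0=\frac12$, it follows that
\begin{equation}\label{W}
W_q=w_qu^2+O(u^3)\ge0,\qquad q=0,1 .
\end{equation}
For $\xi\in T\Sw$ we have
\begin{equation}\label{sq}
|\xi|_q-d\varphi(\xi)\le W_q+\tfrac12|\xi-X_q|_q^2,\qquad\text{with equality if }|\xi|_q=1 .
\end{equation}
Define the excess functions $\E_q(x,x')=d_q(x,x')-\varphi(x')+\varphi(x)$ and $\E(x,x')=d(x,x')-\varphi(x')+\varphi(x)$.

\begin{lemma}\label{l:exc}
Let $x=(s,u,y)$ and $x'=(s',u',y')$ be distinct points near $\pi\lambda_*$.

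(a) Let the geodesic of $g_q|_\Sw$ from $x$ to $x'$ have length $\ell$, midpoint $\bar x$, and unit velocity $v$ at $\bar x$. Then $d_q(x,x')=\ell+O(\ell^3)$ and
\[
\E_q(x,x')\ge\ell\Big(\tfrac12w_q(\lambda_*)u(\bar x)^2+\tfrac14|v-X_q(\bar x)|_q^2+\frac{\ell^2}{24}\big[k_q^2(\chi^{-1}-1)\big](\bar x)-K\ell^4\Big).
\]

(b) There is $K_0$ such that, if $s'-s>K_0(|u|+|u'|)$, then
\[
\E(x,x')\le K\Big(|u|^3+|u'|^3+\frac{|y'-y|^2}{s'-s}\Big).
\]
\end{lemma}

\begin{proof}
(a) Let $\sigma$ be the geodesic, with $\sigma(0)=\bar x$. Since $d_q^2$ is smooth and symmetric near the diagonal, $\E_q/\ell$ is a smooth function of $(\bar x,v,\ell)$ which is even in $\ell$. The curve $\sigma$ has curvature $\mathrm{II}_q(v,v)$ in $\M_q$. The usual comparison of arc and chord, together with (\ref{sq}), gives
\[
\frac{\E_q}{\ell}=W_q(\bar x)+\tfrac12|v-X_q|_q^2+\frac{\ell^2}{24}G(\bar x,v)+O(\ell^4),\qquad G=-\mathrm{II}_q(v,v)^2-(\varphi\circ\sigma)'''(0).
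\]
Suppose that $u(\bar x)=0$ and $v=X_q(\bar x)$. Then $\nabla_{X_q}X_q=-\nabla W_q=0$ at $\bar x$, so $\dot\sigma-X_q=O(t^2)$. Differentiating the equality in (\ref{sq}) twice along $\sigma$, and using (\ref{X}) and (\ref{W}), we get $-(\varphi\circ\sigma)'''(0)=2w_qB_q^2=k_q^2/\chi$. In general, therefore,
\[
G=k_q^2(\chi^{-1}-1)+O(|u(\bar x)|+|v-X_q|_q).
\]
The claim follows from (\ref{W}) and Young's inequality.

(b) Join $x$ to $x'$ by a curve in $\Sw$ parametrized by $s$, along which $y$ is affine. Let the coordinate $u$ move to $0$, stay there, and then move to $u'$, with slopes of absolute value $\frac12\min_qB_q(\lambda_*)$. The hypothesis leaves room for this. By (\ref{X}) the velocity is $\theta(X_0+\xi)+(1-\theta)(X_1+\xi)$, where $\theta\in[0,1]$ and $|\xi|\le K(|u(s)|+|\dot y|)$. Comparison with two short chords shows that the $d$-speed of the curve is at most $\theta|X_0+\xi|_0+(1-\theta)|X_1+\xi|_1$. By (\ref{W}) and (\ref{sq}), $\E(x,x')\le K\int(u(s)^2+|\dot y|^2)\,ds$, which gives the claim.
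\end{proof}

For $b=0$ and $\Gamma(t)=\pi\exp(tY)\lambda_*$ we obtain in particular, for small $T>0$,
\begin{equation}\label{Gamma}
\varphi(\Gamma(T))-\varphi(\Gamma(0))=T,\qquad\E(\Gamma(0),\Gamma(T))\le0 .
\end{equation}

We now prove the theorem. Clearly (i) implies (ii).

\emph{(iii) implies (i).} By Theorem \ref{t:hmp}(b), every optimal trajectory is a finite chain. It is minimal, and its length is at most the diameter of $\M$. If the number of arcs were unbounded, there would be subchains whose number of chords tends to infinity and whose total length tends to $0$. Lemma \ref{l:blow} would then produce a point of $\Z$.

\emph{(ii) implies (iii).} Let $\lambda_*\in\Sigma$ be regular. By (ii) and (\ref{Gamma}), $\Gamma(0)$ and $\Gamma(T)$ are joined by a minimal chain of at most $L+1$ chords, whose length is at most $T$ and whose total excess is at most $0$. By Lemma \ref{l:exc}(a), each chord has excess at least $-KT^3$. So the length is $T+O(T^3)$, and $\ell|v-X_q|_q^2\le KT^3$ for each chord.

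Add chords of length zero so that there are $L+2$ chords, with chord $i$ of mode $i$. Divide their lengths, and the values of $u$ at their ends, by $T$. Let $T\to0$ along a suitable sequence. By (\ref{X}) and Lemma \ref{l:exc}(a), the limits satisfy
\begin{gather*}
\tau_i\ge0,\qquad\textstyle\sum_{i=0}^{L+1}\tau_i=1,\qquad u_0=0,\qquad u_{i+1}=u_i+(-1)^iB_i\tau_i,\\
3\sum_iw_i\tau_i(u_i+u_{i+1})^2\le(1-\chi^{-1})\sum_ik_i^2\tau_i^3 ,
\end{gather*}
with coefficients evaluated at $\lambda_*$. The set of points of $\Sigma$ at which this system has a solution is closed in $\Sigma$. It contains the regular points, so it is all of $\Sigma$ by Lemma \ref{l:sigma}. For the first $i$ with $\tau_i>0$ we have $u_i=0$ and $u_{i+1}\ne0$. The left side of the inequality is therefore positive, and $\chi>1$. \endproof

\section{Proof of Theorem \ref{t:str}}
\label{a:str}
Let $\lambda_*\in\Sigma$ be regular and let $U$ be a small neighbourhood of $\lambda_*$ in $T^*\Sw$. Consider an optimal trajectory and times $t'<t''$ in $\T$ such that $\lambda(t)\in U$ for all $t\in\T\cap[t',t'']$. The chords in $[t',t'']$ form a finite or countable family, which need not be consecutive. Let $\tau_i$ be their lengths and $r_i$ the values of $r$ at their initial covectors. Put
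\[
\Theta=t''-t',\qquad R=r(\lambda(t'))+r(\lambda(t'')),\qquad E=\sum_i\tau_ir_i^2 .
\]
Thus $E=0$ if and only if $[t',t'']\subset\T$.

\begin{lemma}\label{l:en}
If $U$ is small enough, the following hold with $K$ depending only on the system and on $\lambda_*$.

(a) If $\chi(\lambda_*)<1$, then $E\le KR^3$.

(b) Suppose that $\lambda(t')=\lambda_*$ and $t',t''\in\T'$. Put $g(s)=\chi(\exp(sY)\lambda_*)-1$. Then there is $s''\in[\Theta/2,2\Theta]$ such that
\[
E\le K\Theta^3g_+,\qquad g(s'')\le KE,\qquad\text{where }g_+=\max\{0,\max_{[0,s'']}g\}.
\]
\end{lemma}

\begin{proof}
The constants below do not increase when $U$ shrinks, and $o(1)$ denotes a quantity which tends to $0$ as $U$ shrinks to $\lambda_*$. The increment of a Lipschitz function on $\T\cap[t',t'']$ is the integral of its derivative over that set plus the sum of its increments over the chords. We use this repeatedly.

\emph{Step 1: almost conserved quantities.} Extend $I=(b,y)$ from $\Sigma$ to the hypersurface $\{c=0\}$, and then to $U$ by requiring $H_0I=0$. Then $I(d\psi_b(x))=(b,y(x))$. Since $YI=0$, the function $H_1I$ vanishes on $\Sigma$. So $H_1I=\Lambda c+O(|e_0|+|e_1|)$ for a smooth $\Lambda$. The function $\tilde I=I+\Lambda e_0$ therefore satisfies
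\[
H_q\tilde I=O(|e_0|+|e_1|),\qquad q=0,1 .
\]
By Lemma \ref{l:chord} it changes by $O(\tau_ir_i^2)$ over chord $i$. By Theorem \ref{t:hmp}(c) its derivative vanishes almost everywhere on $\T$. Hence
\[
|I(\lambda(t))-I(\lambda(t'))|\le K\Delta(t),\qquad\Delta(t):=r(\lambda(t))^2+R^2+E .
\]
The flow of $H_0$ carries any $\lambda\in U$ to $\{c=0\}$ in time $O(r)$, and the point reached is within $O(r^2)$ of $\Sigma$. So $\lambda$ is within $O(r^2)$ of the graph of $d\psi_{b(\lambda)}$.

From now on we use the function $\varphi$ and the coordinates $(s,u,y)$ belonging to $b=b(\lambda(t'))$. For $t\in\T\cap[t',t'']$ the preceding estimates give
\begin{equation}\label{track}
|\lambda(t)-d\psi_b(\gamma(t))|+|u(\gamma(t))-c(\lambda(t))|+|y(\gamma(t))-y(\lambda(t'))|\le K\Delta(t).
\end{equation}
Let $\bar x_i$ be the midpoint associated with chord $i$ in Lemma \ref{l:exc}(a), and put $\bar u_i=u(\bar x_i)$. Let $c_i,c_i'$ be the values of $c$ at the initial and final covectors of the chord, and put $\Delta_i=r_i^2+R^2+E$. Then
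\begin{equation}\label{mid}
\tfrac12(c_i+c_i')=\bar u_i+O(\Delta_i),\qquad|c_i|\le|\bar u_i|+K(\tau_i+\Delta_i),\qquad|y(\bar x_i)-y(\lambda(t'))|\le K\Delta_i .
\end{equation}

\emph{Step 2: comparison with sliding.} Replace each chord by the geodesic of $g_q|_\Sw$ with the same ends. By (\ref{X}), $s$ increases along the resulting curve at a rate in $[\frac12,2]$. In particular $\Theta=o(1)$. Note also that $E=o(1)\Theta$.

Let $\E_i$ be the excess of chord $i$. By (\ref{W}) and Theorem \ref{t:hmp}(c), $d\varphi(\dot\gamma)\le1$ almost everywhere on $\T$. Optimality then gives $\sum\E_i\le\E(\gamma(t'),\gamma(t''))$. By (\ref{track}), $|u|\le K(R+E)$ at these two points, and their $y$ coordinates differ by at most $K(R^2+E)$. So there is $K_1$ such that Lemma \ref{l:exc}(b) applies when $\Theta\ge K_1R$, and then
\begin{equation}\label{upper}
\sum_i\E_i\le K\big(R^3+E^2/\Theta\big).
\end{equation}

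\emph{Step 3: proof of (a).} A chord starting at $t'$ has $r_i\le R$ and $\tau_i\le KR$. By Theorem \ref{t:hmp}(a), any other chord has an immediate predecessor in the family, of length $\tau_{i^-}$ say, and
\[
r_i\le K(|c_i|+\tau_i+\tau_{i^-}).
\]
If $\Theta\le K_1R$, the Lipschitz continuity of $c\circ\lambda$ gives $r_i\le KR$, and so $E\le KR^3$. Otherwise (\ref{upper}) holds. As $\chi(\lambda_*)<1$, Lemma \ref{l:exc}(a) gives $\tau_i(\bar u_i^2+\tau_i^2)\le K\E_i$. We also have $\sum\tau_i\tau_{i^-}^2\le\sum\tau_i^3$. By (\ref{mid}),
\[
E\le K\Big(R^3+\sum_i\E_i+\sum_i\tau_i\Delta_i^2\Big)\le KR^3+o(1)E ,
\]
which proves (a).

\emph{Step 4: proof of (b).} Here $R=0$ and $I(\lambda(t'))=0$. The excess no longer controls $\tau_i^3$, and we use instead $D=\sum\tau_i\bar u_i^2$. Since $|\bar u_i|\le K\Theta$, we have $D\le K\Theta^3$.

Let $e_*$ be the maximum of $(e_0+e_1)\circ\lambda$ on $\T\cap[t',t'']$. Both $e_0$ and $e_1$ are nonnegative there and vanish on $\T'$, and $\tau_i^2\le Ke_*$. By (\ref{chord}) and (\ref{step}), $e_0+e_1$ changes over chord $i$ by $\pm\frac12\tau_i(c_i+c_i')+O(\tau_i^3)$. Also $r_i^2\le K(e_*+c_i^2)$. So (\ref{mid}) and the Cauchy--Schwarz inequality give
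\[
e_*\le K\big((\Theta D)^{1/2}+E\big),\qquad E\le K(\Theta e_*+D)+o(1)E .
\]
It follows that
\begin{equation}\label{poinc}
E\le K\Theta^{3/2}D^{1/2},\qquad e_*\le K(\Theta D)^{1/2}.
\end{equation}
Let $s''=s(\gamma(t''))$. By Step 2, $s''\in[\Theta/2,2\Theta]$ and $s(\bar x_i)\in[0,s'']$. By (\ref{mid}), $\chi(\bar x_i)\le1+g_++K\Delta_i$. Lemma \ref{l:exc}(a) and (\ref{upper}) now give
\[
D\le K\Big(\frac{E^2}{\Theta}+\sum_i\tau_i^3(g_++r_i^2+E)\Big)\le K\Big(\frac{E^2}{\Theta}+g_+E+e_*E\Big)\le K\Theta^2D+Kg_+E ,
\]
where the last step uses (\ref{poinc}). Hence $D\le Kg_+E$. By (\ref{poinc}) again, $E^2\le K\Theta^3g_+E$, which is the first inequality of (b). By (\ref{track}), $\lambda(t'')$ is within $KE$ of $\exp(s''Y)\lambda_*$. Since $\chi(\lambda(t''))\le1$, we get $g(s'')\le KE$.
\end{proof}

\emph{Proof of part (a) of the theorem.} Let $t'\in\T'$. By Theorem \ref{t:hmp}, $\lambda_*=\lambda(t')$ is a regular point of $\Z$. Under either hypothesis, there is an interval $(0,\epsilon)$ on which $g$ is nonpositive, or on which $g$ is positive and increasing.

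Suppose that $t''\in\T'$ lies slightly to the right of $t'$. In the second case Lemma \ref{l:en}(b) gives $0<g(s'')\le K\Theta^3g(s'')$, which is impossible for small $\Theta$. In the first case it gives $E=0$, so $[t',t'']\subset\T'$. Thus some interval $(t',t'+\epsilon')$ is either contained in $\T'$ or disjoint from it. The same holds to the left of $t'$ by time reversal, since $p\mapsto-p$ preserves $\Sigma$ and $\chi$ and reverses $Y$. As $\T'$ is compact, it is a finite union of points and closed intervals.

On these intervals $\gamma$ is a sliding arc, by Theorem \ref{t:hmp}(b) and (c). In each component of $[0,T]\setminus\T'$ the set $\T$ is discrete. It accumulates at every end of the component which lies in $\T'$, because by Theorem \ref{t:hmp}(a) such a time is not an end of an arc. This gives the stated decomposition.

\emph{Proof of part (b) of the theorem.} By time reversal we may assume that the cascade precedes $t_*$. Number its chords so that chord $i$ has mode $i$. Lemma \ref{l:en}(a), with $\lambda_*=\lambda(t_*)$ and $t''=t_*$, gives $\sum_{i\ge j}\tau_i^3\le Kr_j^3$ for large $j$.

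Apply Lemma \ref{l:blow} to subchains centred at any sequence of even indices tending to infinity. The limit solves (\ref{model}), with $\sum_{i\ge0}\tau_i^3<\infty$ and $0<a_i\le B_i\tau_i$ for large $i$. So $a_i\to0$. By (\ref{model}), the difference of the two sides of
\begin{equation}\label{cas}
4a_i^2=\chi_{i-1}(a_{i-1}+a_i)^2+\chi_i(a_i+a_{i+1})^2
\end{equation}
does not depend on $i$. Hence (\ref{cas}) holds for all $i$. For large $i$ put $z_i=\frac14\chi_i(1+a_{i+1}/a_i)^2$. Then (\ref{cas}) becomes
\[
z_{i+1}=\Psi_i(z_i),\qquad\Psi_i(z)=1-\big(2\chi_i^{-1/2}-z^{-1/2}\big)^{-2},\quad z>\chi_i/4 .
\]
Each $\Psi_i$ is increasing and strictly concave, and tends to $-\infty$ at the left end of its domain. The same is true of $\Psi=\Psi_1\circ\Psi_0$. Since $\Psi_i(\chi_i)=1-\chi_i>\chi_{i+1}$, we have $\Psi(\chi_0)>\chi_0$. So $\Psi$ has exactly one fixed point $z_-$ below $\chi_0$. Moreover $\Psi(z)<z$ for $z<z_-$, and $\Psi(z)>z$ on $(z_-,\chi_0]$.

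An orbit starting below $z_-$ leaves the domain of $\Psi$. An orbit starting above $z_-$ has $z_i>\chi_i$ from some index on, which makes $a_i$ increasing. Both are impossible, so $z_i=z_-$ for all large even $i$. Also $\Psi_0(z_-)<\chi_1$, since otherwise $\Psi(z_-)>\chi_0$. Thus for large $i$ the ratios $a_{i+1}/a_i$ alternate between two numbers $\rho_0,\rho_1\in(0,1)$, and these solve (\ref{ratio}). Any solution of (\ref{ratio}) in $(0,1)^2$ gives a fixed point of $\Psi$ below $\chi_0$, so the solution is unique.

Because $a_{i-1}+a_i\ge0$, (\ref{cas}) determines $a_{i-1}$ from $a_i$ and $a_{i+1}$. The same ratios therefore hold for all $i\in\mathbb Z$. Every subsequential limit thus has $\tau_i>0$ and $\tau_{i+2}/\tau_i=\rho_0\rho_1$ for all $i$, and the assertion follows. \endproof

\section{Proof of Theorem \ref{t:real}}
\label{a:real}
Let $U$ be an open neighbourhood of $\lambda_*$ as in Lemma \ref{l:en}(a), and let $\varphi$ be the calibrating function with $b=0$. By Lemma \ref{l:exc}(a), $\pi\lambda_*$ has a neighbourhood in $\Sw$ in which every chord has positive excess and $d\varphi$ takes values in $U$. Choose $T_0$ so small that this neighbourhood contains all points of $\Sw$ within distance $3T_0$ of $\Gamma(0)$, and so that (\ref{Gamma}) holds. Then $d(\Gamma(0),\Gamma(T_0))=T_0$. Along an optimal trajectory $\gamma$ between these two points, $\E$ is additive and nonnegative, with total $0$. So $\gamma$ contains no chord, it lies in $\Sw$, and $d\varphi(\dot\gamma)=1$ almost everywhere.

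Consider optimal trajectories $\gamma^j$ whose end points tend to $\Gamma(0)$ and $\Gamma(T_0)$. A subsequence converges to such a $\gamma$. The maximal length of an arc of $\gamma^j$ tends to $0$, since otherwise $\gamma$ would contain an arc. Along a further subsequence the maps $\lambda^j$ of Theorem \ref{t:hmp} converge uniformly to a Lipschitz curve $\lambda$ on $[0,T_0]$. By (\ref{chord}) and Theorem \ref{t:hmp}(b), $e_0=e_1=0$ along $\lambda$. By (\ref{incl}), $\dot\lambda=\theta H_0+(1-\theta)H_1$ with $\theta(t)\in[0,1]$. Differentiating $e_1$ and $e_0$ gives $\theta c=(1-\theta)c=0$, so $r\circ\lambda=0$. Moreover
\[
\theta\,d\varphi(v_0)+(1-\theta)\,d\varphi(v_1)=1,\qquad|d\varphi|_q\le1,\qquad|v_q|_q=1 .
\]
So equality holds in the Cauchy--Schwarz inequality for some $q$, and $\lambda(t)=d\varphi(\gamma(t))\in U$.

It follows that for each $\epsilon>0$ we can choose $O$ so that every optimal trajectory with end points in $O$ has $\lambda\in U$ and $r\circ\lambda\le\epsilon$ on $\T$. We can also arrange that $t_-=\min\T$ and $t_+=\max\T$ satisfy $\frac34T_0\le t_+-t_-\le2T_0$.

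For such a trajectory let $\varrho(t)=r_i$ in the interior of chord $i$, and $\varrho=0$ on $\T$. Put
\[
\Phi(\sigma)=\int_{t_-+\sigma}^{t_+-\sigma}\varrho(t)^2\,dt,\qquad0\le\sigma\le T_0/4 .
\]
For almost every $\sigma$, each limit of integration lies inside a chord or in $\T'$, where $r=0$. Enlarge the interval to whole chords and apply Lemma \ref{l:en}(a). This gives
\[
\Phi(\sigma)\le K\big(\varrho(t_-+\sigma)+\varrho(t_+-\sigma)\big)^3\le K\big(-\Phi'(\sigma)\big)^{3/2}.
\]
So $(\Phi^{1/3})'\le-1/K$ almost everywhere on $\{\Phi>0\}$. Since $\Phi(0)\le2T_0\epsilon^2$, we have $\Phi(T_0/4)=0$ when $\epsilon$ is small. Hence $\T$ contains an interval of positive length.

Apply Lemma \ref{l:en}(a) once more, between $\min\T'$ and $\max\T'$, where $R=0$. It shows that $\T'$ is a single interval, and on it the trajectory is a sliding arc. If the end points are off $\Sw$, Theorem \ref{t:hmp}(a) shows that this sliding arc is preceded and followed by a cascade. Finally, if $J_L(x,x')=d(x,x')$ for some $L$, a finite chain would be optimal, contrary to what has just been proved. \endproof

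\begin{thebibliography}{99}
\bibitem{AG} A.~A. Agrachev and R.~V. Gamkrelidze, \emph{Symplectic geometry for optimal control}, in Nonlinear Controllability and Optimal Control, H.~J. Sussmann, ed., Marcel Dekker, New York, 1990.
\bibitem{AB} F.~Albrecht and I.~D. Berg, \emph{Geodesics in Euclidean space with analytic obstacle}, Proc. Amer. Math. Soc., 113 (1991), pp.~201--207.
\bibitem{ADS} S.~N. Antontsev, J.~I. D\'iaz, and S.~Shmarev, \emph{Energy Methods for Free Boundary Problems}, Birkh\"auser, Boston, 2002.
\bibitem{BBT} G.~Barles, A.~Briani, and E.~Tr\'elat, \emph{Value function for regional control problems via dynamic programming and Pontryagin maximum principle}, arXiv:1605.04079.
\bibitem{BS} F.~Boarotto and M.~Sigalotti, \emph{Time-optimal trajectories of generic control-affine systems have at worst iterated Fuller singularities}, Ann. Inst. H. Poincar\'e Anal. Non Lin\'eaire, 36 (2019), pp.~327--346.
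\bibitem{BH} A.~Bressan and Y.~Hong, \emph{Optimal control problems on stratified domains}, Netw. Heterog. Media, 2 (2007), pp.~313--331.
\bibitem{CGPT} M.~Caponigro, R.~Ghezzi, B.~Piccoli, and E.~Tr\'elat, \emph{Regularization of chattering phenomena via bounded variation controls}, arXiv:1303.5796.
\bibitem{CO} W.~Clark and M.~Oprea, \emph{Optimality of Zeno executions in hybrid systems}, arXiv:2210.01056.
\bibitem{COG} W.~Clark, M.~Oprea, and A.~J. Graven, \emph{A geometric approach to optimal control of hybrid and impulsive systems}, arXiv:2111.11645.
\bibitem{GP} M.~Garavello and B.~Piccoli, \emph{Hybrid necessary principle}, SIAM J. Control Optim., 43 (2005), pp.~1867--1887.
\bibitem{GG} R.~Giamb\`o and F.~Giannoni, \emph{Minimal geodesics on manifolds with discontinuous metrics}, J. London Math. Soc., 67 (2003), pp.~527--544.
\bibitem{Ku} I.~A.~K. Kupka, \emph{The ubiquity of Fuller's phenomenon}, in Nonlinear Controllability and Optimal Control, H.~J. Sussmann, ed., Marcel Dekker, New York, 1990.
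\bibitem{MP} S.~Markvorsen and E.~Pend\'as-Recondo, \emph{Snell's law revisited and generalized via Finsler geometry}, arXiv:2207.13515.
\bibitem{MM} S.~Marvizi and R.~Melrose, \emph{Spectral invariants of convex planar regions}, J. Differential Geom., 17 (1982), pp.~475--502.
\bibitem{SC} M.~S. Shaikh and P.~E. Caines, \emph{On the hybrid optimal control problem: theory and algorithms}, IEEE Trans. Automat. Control, 52 (2007), pp.~1587--1603.
\bibitem{Sus} H.~J. Sussmann, \emph{A maximum principle for hybrid optimal control problems}, in Proc. 38th IEEE Conference on Decision and Control, 1999, pp.~425--430.
\bibitem{TC1} F.~Taringoo and P.~E. Caines, \emph{On the optimal control of impulsive hybrid systems on Riemannian manifolds}, arXiv:1209.4609.
\bibitem{TC2} F.~Taringoo and P.~E. Caines, \emph{Linked sections to ``On the optimal control of impulsive hybrid systems on Riemannian manifolds''}, arXiv:1209.4067.
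\bibitem{ZB} M.~I. Zelikin and V.~F. Borisov, \emph{Theory of Chattering Control}, Birkh\"auser, Boston, 1994.
\end{thebibliography}
\end{document}
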